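# Depth Thresholds for Hadamard Preconditioning in Subsampled Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods for least squares, among them the *Uluru* algorithm of Dhillon, Lu, Foster and Ungar, guard against high leverage points with a randomized Hadamard transform of $\log_2 n$ butterfly levels. We ask how many levels a worst case $n\times p$ fixed design needs, when the preconditioner is orthogonal and data-independent and each transformed row is kept independently with probability $r\le 1/2$.

For fixed $r$ and $p/n\to\gamma\in(0,r)$ there is a threshold at $2\log_2\ln p$ levels. A constant number of levels below it, every network of two-row rotations leaves the subsample rank deficient on some design, with probability tending to one. A diverging number of levels above it, a truncated Hadamard transform with a random signed permutation confines the spectrum to the same limiting interval as a uniformly random rotation. For large $p$ and $nr\ge Cp/\eta^2$, we find the depth needed for covariance error $\eta<1/2$, up to an additive term logarithmic in that depth. For $\sqrt{p/n}\le r\ll 1/\ln^2p$ and $p\to\infty$, the depth at which *Uluru* reaches the least squares rate is $2\log_2(1/r)$ up to an additive constant. A reweighted version needs only $\log_2(1/r)+O(\log\log n)$.

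## 1 Introduction

Ordinary Least Squares (OLS) with $n$ observations and $p$ covariates spends most of its time forming the covariance matrix. A standard remedy is to estimate that matrix from a fraction $r$ of the observations. Since a uniform subsample can miss the few rows that determine some direction, the rows are first mixed by a randomized Hadamard transform [2, 3, 4].

Dhillon, Lu, Foster and Ungar [1] built a two stage estimator, *Uluru*, on this idea. Up to logarithms, it is as accurate as OLS once $r\ge\sqrt{p/n}$. They also observed that the transform is slow, and that it can be dropped for i.i.d. sub-Gaussian observations. Their results thus cover two extremes: no mixing for well behaved data, and all $\log_2 n$ butterfly levels for arbitrary data. We determine how far the second extreme can be moved towards the first, when rows are kept independently with probability $r\le1/2$.

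Our contributions are the following:

1. **The depth needed to subsample the covariance:** We prove a lower bound for all data-independent networks of two-row rotations, whatever their wiring and angles. We nearly match it by permuting the rows at random and stopping the Hadamard transform early. When $r$ is fixed and $p/n\to\gamma\in(0,r)$, the answer is $2\log_2\ln p+O(1)$ levels. For large $p$ and constant failure probability, the truncated transform gives covariance error $\eta$ from $O(p/\eta^2)$ rows. The transform used in [1] needs order $p\log p$ rows even for constant error [4], and a recent construction that removes this logarithm uses two complete transforms [5].

2. ***Uluru* needs additional depth, and reweighting removes the need:** When $\sqrt{p/n}\le r\ll1/\ln^2p$, we show that $2\log_2(1/r)$ levels, up to an additive constant, are necessary and sufficient for *Uluru* to reach the OLS rate on every design. A change to its second stage lowers this to $\log_2(1/r)+O(\log\log n)$ levels. Preconditioning then costs $O(np\log\log n)$ operations.

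Section 2 sets up the model and Section 3 describes the algorithms. Section 4 states the theorems, and Section 5 compares them with earlier work. All proofs are in the Supplementary Material.

## 2 Notation and Preliminaries

We work in the fixed design setting
$$\mathbf Y=\mathbf Xw_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2\mathbf I_n),$$
where $\mathbf X$ is an arbitrary $n\times p$ matrix of rank $p$. The estimators below commute with invertible linear changes of the covariates, so we take $\mathbf X^\top\mathbf X=n\mathbf I_p$. The mean squared error of OLS is then $\sigma^2p/n$. We measure an estimator by its *relative risk*
$$\mathcal R(\widehat w)=\frac{\mathbb E_\epsilon\|\widehat w-w_0\|^2}{\sigma^2p/n}.$$
The expectation is over the noise only, so $\mathcal R$ depends on the preconditioner and the subsample. We set $\mathcal R=\infty$ if the estimator has to invert a singular matrix.

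Throughout, $n$ is a power of two, $2\le p\le n/2$, and $r,\delta\in(0,1/2]$. The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Preconditioners and Their Depth

A *level* is an orthogonal $n\times n$ matrix with at most two nonzero entries in each row and column. A *preconditioner of depth $L$* is a random product $\Pi$ of $L$ levels whose distribution does not depend on the data. The levels may depend on each other in any way. Each row and column of $\Pi$ has at most $2^L$ nonzero entries.

Row $k$ of $(\Pi\mathbf X,\Pi\mathbf Y)$ is kept when $\xi_k=1$, where the $\xi_k$ are i.i.d. Bernoulli($r$) variables independent of $\Pi$. (In [1] the number of kept rows is fixed at $nr$.) The kept rows form $(\mathbf X_{\rm subs},\mathbf Y_{\rm subs})$ and the others form $(\mathbf X_{\rm rem},\mathbf Y_{\rm rem})$.

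Let $u_1,\dots,u_n$ be the rows of $\mathbf U=\Pi\mathbf X/\sqrt n$, which has orthonormal columns. The subsampled covariance is
$$\mathbf Q=\frac{\mathbf X_{\rm subs}^\top\mathbf X_{\rm subs}}{nr}=\frac1r\sum_{k=1}^n\xi_ku_ku_k^\top .$$

**Truncated Randomized Hadamard Transform (TRHT):** For $1\le L\le\log_2n$ and $B=2^L$, this is the preconditioner $\Pi=\mathbf{HDP}$, where:

- $\mathbf P$ is a uniformly random permutation matrix.
- $\mathbf D$ is an independent diagonal matrix of i.i.d. uniform signs.
- $\mathbf H$ is block diagonal, with $n/B$ copies of the normalized $B\times B$ Walsh-Hadamard matrix.

The matrix $\mathbf H$ consists of the first $L$ levels of the fast Hadamard transform. Since $\mathbf{DP}$ can be absorbed into the first level, the TRHT has depth $L$.

## 3 Two subsampling algorithms with shallow preconditioning

Both algorithms start from the Full Subsampling (FS) estimate and make one correction, as shown in Algorithm 1. They differ in the matrix $\widehat\Sigma$.

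**Uluru:** The correction of [1] is
$$\tfrac r{1-r}(\mathbf X_{\rm subs}^\top\mathbf X_{\rm subs})^{-1}\mathbf X_{\rm rem}^\top(\mathbf Y_{\rm rem}-\mathbf X_{\rm rem}\widehat w_{FS}).$$
The residuals of the subsample are orthogonal to its columns, and $\Pi$ is orthogonal. Hence this is Algorithm 1 with $\widehat\Sigma=(1-r)\mathbf Q$.

**Balanced Uluru:** This version uses the TRHT and weights each block by its realized sampling rate. If block $b$ contributes $s_b$ rows $\mathbf X_{{\rm subs},b}$ to the subsample, then
$$\widehat\Sigma=\frac1n\sum_{b:\,s_b>0}\frac B{s_b}\,\mathbf X_{{\rm subs},b}^\top\mathbf X_{{\rm subs},b}.$$

---
**Input**: $\mathbf X,\mathbf Y,r,\Pi$
Compute the kept rows $(\mathbf X_{\rm subs},\mathbf Y_{\rm subs})$ and the matrix $\widehat\Sigma$;
$\widehat w_{FS}=(\mathbf X_{\rm subs}^\top\mathbf X_{\rm subs})^{-1}\mathbf X_{\rm subs}^\top\mathbf Y_{\rm subs}$;
**return** $\widehat w=\widehat w_{FS}+\widehat\Sigma^{-1}\mathbf X^\top(\mathbf Y-\mathbf X\widehat w_{FS})/n$;

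**Algorithm 1:** Two stage estimation

---

## 4 Theory

We first study $\mathbf Q$, on which all the fixed design bounds of [1] rest, and then the two stage estimators.

### 4.1 The Subsampled Covariance

**Theorem 1** *Let $\Pi=\mathbf{HDP}$, where $\mathbf H$ is any fixed orthogonal matrix with entries at most $\beta$ in absolute value. For an integer $q\ge1$ put $\rho=\sqrt{p/n}+9q\beta$, and assume $\rho^2\le r$. Then for every design, with failure probability at most $\delta$,*
$$\Big\|\mathbf Q-\Big(1+\frac{1-2r}{r}\rho^2\Big)\mathbf I\Big\|\le2\rho\sqrt{\frac{(1-r)(1-\rho^2)}{r}}\,\Big(\frac p\delta\Big)^{1/(2q)}.\tag{1}$$
*In particular, with failure probability at most $\delta$, the TRHT of depth $L$ satisfies*
$$\|\mathbf Q-\mathbf I\|\le5\sqrt{\frac p{nr}}+\frac{45\lceil\ln(p/\delta)\rceil}{\sqrt{r2^L}},\tag{2}$$
*provided the right side is at most $5$.*

For very tall designs the second term can be reduced.

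**Theorem 2** *Assume $n\ge2^{6L}p$ and use the TRHT of depth $L$. Then for every design, with failure probability at most $\delta$,*
$$\|\mathbf Q-\mathbf I\|\le C(\sqrt x+x),\qquad x=\frac{\ln(p/\delta)\ln(n/\delta)}{r2^L\ln(n/p)}.$$

The lower bound is stated in terms of
$$\Lambda=\frac{\ln p\,\ln n}{\ln(n/p)},$$
which lies between $\ln p$ and $C\ln^2p$.

**Theorem 3** *Assume $2^L\le n/\sqrt p$. For every preconditioner of depth $L$ there is a design on which, with probability at least $1-C/\ln p$,*
$$\lambda_{\min}(\mathbf Q)\le1-\frac12\min\Big\{1,\sqrt{\frac{\Lambda}{64\,r2^L}}\Big\}.\tag{3}$$
*If $r2^L\le\Lambda/64$, there is a design on which $\mathbf Q$ is singular with at least that probability.*

**Corollary 1** *Let $p\ge C$, $0<\eta<1/2$ and $nr\ge Cp/\eta^2$. Let $L^*$ be the least depth of a preconditioner that gives $\|\mathbf Q-\mathbf I\|\le\eta$ with probability at least $0.9$ on every design. Then*
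$$L_0-8\le L^*\le L_0+\log_2\min\{L_0,\ln(n/p)\}+C,\qquad L_0=\log_2\frac{\Lambda}{r\eta^2}.$$

**Corollary 2** *Fix $r$, and let $p\to\infty$ with $p/n\to\gamma\in(0,r)$.*

*(a) There is a constant $C_\gamma$ such that, if $L\le2\log_2\ln p-C_\gamma$, every preconditioner of depth $L$ has a design on which $\mathbf Q$ is singular with probability tending to one.*

*(b) If $L-2\log_2\ln p\to\infty$, then under the TRHT, uniformly over designs and with probability tending to one, all eigenvalues of $\mathbf Q$ lie within $o(1)$ of the interval with endpoints*
$$\Big(\sqrt{1-\gamma}\pm\sqrt{\gamma(1-r)/r}\Big)^2 .$$

**Remark 1** *The interval in (b) is the support of the limiting spectrum of $\mathbf Q$ when $\Pi$ is a uniformly random rotation [8].*

### 4.2 Two Stage Estimation

**Theorem 4** *Use the TRHT with $nr\ge Cp$ and $r2^L\ge C\ln^2(p/\delta)$. Then for every design, with failure probability at most $\delta$,*
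$$\mathcal R(\widehat w_{Uluru})\le1+Cr+\frac C\delta\Big(\frac p{nr^2}+\frac1{r^22^L}\Big).$$

The last term cannot be avoided by choosing a different network.

**Theorem 5** *Assume $2^L\le n/\sqrt p$. For every preconditioner of depth $L$ there is a design on which, with probability at least $1-C/\sqrt p$,*
$$\mathcal R(\widehat w_{Uluru})\ge1+c\min\Big\{\frac1r,\frac1{r^22^L}\Big\}.$$

**Corollary 3** *Let $p\to\infty$, $r\ge\sqrt{p/n}$ and $r\ln^2p\to0$. Preconditioners of depth $L$ that keep $\mathcal R(\widehat w_{Uluru})$ bounded in probability, uniformly over designs, exist if and only if $L\ge2\log_2(1/r)-O(1)$.*

The term can be avoided by changing the estimator.

**Theorem 6** *Use the TRHT with $nr\ge Cp$ and $r2^L\ge C(\ln^2(p/\delta)+\ln n)$. Then for every design, with failure probability at most $\delta$,*
$$\mathcal R(\widehat w_{Balanced})\le1+\frac C\delta\cdot\frac p{nr^2}.$$

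### 4.3 Discussion

A row of leverage one reaches at most $2^L$ outputs. If the subsample is to see each of $p$ such rows, a coupon collector count suggests $r2^L\gtrsim\ln p$. For constant $r$ this is $\log_2\ln p$ levels, half of the threshold in Corollary 2.

The missing half comes from the middle of the network. A wire there has about $2^{L/2}$ ancestors and $2^{L/2}$ descendants. Suppose all its ancestors are rows of leverage one and none of its descendants is kept. Then some direction of the design is concentrated on that wire and is lost. When $r$ and $p/n$ are constant, this happens somewhere until $2^{L/2}$ is of order $\ln p$.

*Uluru* needs more depth for a different reason. Its first stage has relative risk about $1/r$, and its second stage multiplies the excess by the squared covariance error. Fluctuations in the number of kept descendants make that squared error at least of order $1/(r2^L)$. Balanced Uluru divides these fluctuations out. For large $p$ and $nr\ge p$, Theorem 3 shows that any method which inverts a weighted Gram matrix of the subsample needs $\log_2(\Lambda/r)-6$ levels. The depth in Theorem 6 is within $O(\log\log n)$ of this for constant $\delta$.

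### 4.4 Run Time complexity

Algorithm 1 needs only the kept rows of the transform, so the usual pruning applies [16]. If $s$ outputs of a block are kept, at most $\min\{B,s2^j\}$ values are needed $j$ levels before the end. Summing over $j$ gives $O(B\log(2+s))$ operations. By concavity, the expected cost is $O(n\log(2+r2^L))$ per column. The rest of Algorithm 1 has expected cost $O(np+nrp^2)$ when $nr\ge p$.

| Method | Levels | FLOPS per column | Guarantee |
|---|---|---|---|
| Full transform [4] | $\log_2n$ | $O(n\log(nr))$ | constant error needs $nr\gtrsim p\log p$ |
| Two full transforms [5] | $2\log_2n$ | $O(n\log n)$ | error $\eta$ if $nr\ge Cp/\eta^2$ |
| **TRHT** | $\log_2\frac{\ln^2p}{r\eta^2}+O(1)$ | $O(n\log\frac{\ln p}\eta)$ | error $\eta$ if $nr\ge Cp/\eta^2$ |
| **TRHT-Uluru** | $\log_2(\frac1{r^2}+\frac{\ln^2p}r)+O(1)$ | $O(n\log(\frac1r+\ln p))$ | $\mathcal R=O(1)$ |
| **Balanced Uluru** | $\log_2\frac1r+O(\log\log n)$ | $O(n\log\log n)$ | $\mathcal R=1+O(\frac p{nr^2})$ |

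Table 1: Cost of preconditioning for large $p$ and constant failure probability. The last two rows assume $r\ge\sqrt{p/n}$ and $nr\ge Cp$.

## 5 Related Work

The randomized Hadamard transform is due to Ailon and Chazelle [2]. Tropp [4] showed that subsampling it needs order $p\log p$ rows in the worst case. Yang [5] recently showed that a second round of signs and a second complete transform reduce this to $O(p/\eta^2)$, for subsamples of fixed size. Theorem 1 reaches that order with part of one transform and also gives the leading constant.

Inserting a random permutation is not new. Anderson and Farrell [6] proved that signed permutations combined with flat unitary matrices produce asymptotic freeness. Dobriban and Liu [7] and Lacotte and Pilanci [8] used the permuted full transform to obtain limiting spectral distributions for sketching. Such limits describe the bulk of the spectrum, whereas Theorem 1 controls every eigenvalue. Entry bounds close to $1/\log n$ also appear in the random paving theorem of Bourgain and Tzafriri (see [13]), which concerns coordinate submatrices and is a precursor of our flatness condition.

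Block transforms for parallel machines are studied in [9, 10]. Sparse embeddings [11, 12] reach $O(p/\eta^2)$ rows with about $\mathrm{polylog}(p)/\eta$ operations per entry. For constant $\eta$ and $n\ge p^{1+c}$, compositions of them already run in linear time. They are not orthogonal transforms followed by uniform subsampling, so our lower bounds do not apply to them. We know of no earlier depth bound for general networks beyond the coupon collector count.

Several proof ideas are borrowed. Splitting a multiplication operator into parts that raise and lower the degree is familiar from norm estimates in free probability, such as [14]. The second half of Lemma 1 is a crude form of the spectral bound for random transpositions [18]. Theorem 3 uses the second moment method for mixtures from minimax testing [15]. The weights in Balanced Uluru are the post-stratification weights of survey sampling.

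## 6 Conclusion

For orthogonal, data-independent preconditioning followed by independent row sampling, we found how many butterfly levels an arbitrary fixed design requires. The answer is exact up to an additive constant in the proportional setting of Corollary 2, and for *Uluru* in the range of Corollary 3. In both cases a permuted and truncated Hadamard transform attains it. Whether the additive $\log_2L_0$ in Corollary 1 can be removed remains open.

---

# Supplementary Material

We begin with lemmas on the transform and on subsampling. The theorems are then proved in order.

## A Properties of the Permuted Transform

In this section $\Pi=\mathbf{HDP}$ is as in Theorem 1. Let $v_1,\dots,v_n$ be the rows of $\mathbf X/\sqrt n$. The leverages $\ell_j=\|v_j\|^2$ satisfy $\ell_j\le1$ and $\sum_j\ell_j=p$. Write $d_i$ for the signs, $\pi$ for the permutation, and $z_i=v_{\pi(i)}$. Then
$$u_k=\sum_iH_{ki}d_iz_i .$$
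The matrix $K_{ij}=\langle z_i,z_j\rangle$ is an orthogonal projection, so $\|\sum_ia_iz_i\|^2\le\sum_ia_i^2$ for all real $a_i$. For a random vector $g$ we write $\|g\|_{\mathbb E}=(\mathbb E\|g\|^2)^{1/2}$.

A function of $(d,\pi)$ has *degree at most $m$* if it is a linear combination of functions
$$\chi=\prod_{i\in S}d_i\prod_{i\in I}\mathbf 1\{\pi(i)=j_i\},\qquad |S|,|I|\le m.\tag{4}$$
For vectors this is required of each coordinate. The degree of a product is at most the sum of the degrees, and the entries of $\mathbf U$ have degree at most one.

Write $g=\mathbb E_ig+d_i\,\partial_ig$, where $\mathbb E_ig$ and $\partial_ig$ do not depend on $d_i$. Let $g^{ij}(d,\pi)=g(d,\pi\circ(i\,j))$, with $g^{ii}=g$.

**Lemma 1.** *If $g$ has degree at most $m$, then*
$$\sum_i\|\partial_ig\|_{\mathbb E}^2\le m\|g\|_{\mathbb E}^2,\qquad\frac1n\sum_{i,j}\|g^{ij}-g\|_{\mathbb E}^2\le8m\|g\|_{\mathbb E}^2 .$$

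*Proof.* It suffices to treat scalar $g$. The first bound is Parseval's identity in the signs, since a monomial with $|S|$ signs is counted $|S|$ times.

For the second, let $\mathcal Lg=\sum_{i,j}(g-g^{ij})$. This operator is self-adjoint, and $\sum_{i,j}\|g^{ij}-g\|_{\mathbb E}^2=2\,\mathbb E[g\,\mathcal Lg]$.

If $\chi$ has the form (4), so does $\chi^{ij}$. Moreover $\chi^{ij}=\chi$ unless $i$ or $j$ lies in $I$, which happens for at most $2mn$ ordered pairs. So $\mathcal L\chi$ is a combination of functions (4) whose coefficients have absolute sum at most $4mn$. Iterating, $|\mathcal L^t\chi|\le(4mn)^t$ for every $t$. Hence $\mathcal L$ preserves the functions of degree at most $m$, and its eigenvalues there are at most $4mn$. $\square$

The next lemma is the main step. It says that, tested against functions of low degree, a few rows of $\mathbf U$ act like orthogonal vectors of length at most about $\sqrt{p/n}$.

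**Lemma 2.** *Fix $T\subseteq\{1,\dots,n\}$, and let $\mathbf U_T$ consist of the rows in $T$. If $f$ takes values in $\mathbb R^p$ and has degree at most $m-1$, then*
$$\|\mathbf U_Tf\|_{\mathbb E}\le\Big(\sqrt{p/n}+5\beta\sqrt{|T|\,m}\Big)\|f\|_{\mathbb E}.$$

*Proof.* We show that $\mathbf U_T^\top$ satisfies the same bound on $\mathbb R^T$-valued functions $g$ of degree at most $m$. The lemma then follows by taking $g=\mathbf U_Tf$, because $\|g\|_{\mathbb E}^2=\mathbb E\langle f,\mathbf U_T^\top g\rangle$.

Normalize $\|g\|_{\mathbb E}=1$. Let $h_i=(H_{ki})_{k\in T}$. Then $\sum_ih_ih_i^\top=\mathbf I$ and $\|h_i\|^2\le\mu:=|T|\beta^2$. We have $\mathbf U_T^\top g=F_1+F_2$, where
$$F_1=\sum_id_i\,(h_i^\top\mathbb E_ig)\,z_i,\qquad F_2=\sum_i(h_i^\top\partial_ig)\,z_i .$$
By Lemma 1, $\|F_2\|_{\mathbb E}^2\le\mu\sum_i\|\partial_ig\|_{\mathbb E}^2\le\mu m$. We now expand $\|F_1\|_{\mathbb E}^2$.

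*Off-diagonal terms.* For $i\ne j$ write $g=g_0+d_ig_1+d_jg_2+d_id_jg_3$, with $g_0,\dots,g_3$ free of $d_i,d_j$. The two products
$$d_id_j(h_i^\top\mathbb E_ig)(h_j^\top\mathbb E_jg)\qquad\text{and}\qquad(h_i^\top\partial_jg)(h_j^\top\partial_ig)$$
both average to $(h_i^\top g_2)(h_j^\top g_1)$ over $d_i,d_j$. The second equals $\operatorname{tr}(A_iA_j)$, where $A_i=h_i(\partial_ig)^\top$.

So the off-diagonal terms sum to $\mathbb E\sum_{i\ne j}K_{ij}\operatorname{tr}(A_iA_j)$. Adding the nonnegative terms with $i=j$ and using $\|K\|\le1$, this is at most
$$\mathbb E\sum_{i,j}K_{ij}\langle A_i^\top,A_j\rangle_F\le\mathbb E\sum_i\|A_i\|_F^2\le\mu m .$$

*Diagonal terms.* By Jensen's inequality in $d_i$, these sum to at most
$$\Gamma^2:=\sum_i\mathbb E\big[\ell_{\pi(i)}(h_i^\top g)^2\big]=\frac1n\sum_{i,j}\mathbb E\big[\ell_{\pi(j)}(h_i^\top g^{ij})^2\big].$$
The equality holds because $\pi\circ(i\,j)$ has the same distribution as $\pi$. Write $g^{ij}=g+(g^{ij}-g)$. Minkowski's inequality, $\ell_j\le1$ and Lemma 1 give
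$$\Gamma\le\Big(\frac1n\sum_{i,j}\mathbb E\big[\ell_{\pi(j)}(h_i^\top g)^2\big]\Big)^{1/2}+\Big(\frac\mu n\sum_{i,j}\|g^{ij}-g\|_{\mathbb E}^2\Big)^{1/2}\le\sqrt{\frac pn}+\sqrt{8\mu m}.$$

Altogether $\|\mathbf U_T^\top g\|_{\mathbb E}\le\Gamma+2\sqrt{\mu m}\le\sqrt{p/n}+5\sqrt{\mu m}$. $\square$

**Lemma 3.** *For the TRHT, let row $k$ lie in block $b$, and put $G_b=\frac1B\sum_{i\in b}z_iz_i^\top$. Then*
$$\mathbb E\|u_k\|^4\le\frac p{nB}+\frac{3p^2}{n^2},\qquad\mathbb E\|u_ku_k^\top-G_b\|_F^2\le\frac{2p^2}{n^2}.$$

*Proof.* The vector $\sqrt B\,u_k$ is a sum of the $z_i$, $i\in b$, with independent uniform signs. Average over the signs and use $K_{ij}^2\le\|z_i\|^2\|z_j\|^2$. With $N=\sum_{i\ne j\in b}\|z_i\|^2\|z_j\|^2$, the two averages are at most $B^{-2}(\sum_{i\in b}\|z_i\|^4+3N)$ and $2B^{-2}N$. Finally $\mathbb E\|z_i\|^4\le p/n$ and
$$\mathbb EN\le\frac{B(B-1)}{n(n-1)}p^2\le\frac{B^2p^2}{n^2}.\qquad\square$$

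## B Properties of Subsampling

Let $\zeta_k=(\xi_k-r)/\sqrt{r(1-r)}$. The products $\zeta_T=\prod_{k\in T}\zeta_k$ form an orthonormal basis for functions of $\xi$.

For $\theta\in[0,1]^n$, let $\Pr_\theta$ keep row $k$ independently with the reduced probability $r(1-\theta_k)$. Its likelihood ratio with respect to ordinary subsampling is
$$Z_\theta=\prod_k\Big(1-\theta_k\frac{\xi_k-r}{1-r}\Big).$$
Therefore
$$\mathbb E[Z_\theta Z_{\theta'}]=\prod_k\Big(1+\frac r{1-r}\theta_k\theta_k'\Big)\le e^{2r\langle\theta,\theta'\rangle}.\tag{5}$$

**Lemma 4.** *Let $y$ be a unit vector with at most $b$ nonzero entries, let $W=\frac1r\sum_k\xi_ky_k^2$, and let $t>0$. There is $\theta\in[0,1]^n$, vanishing outside the support of $y$, with $r\|\theta\|^2\le t$ and*
$$\Pr\nolimits_\theta\Big(W\le1-\tfrac12\min\big\{1,\sqrt{t/(rb)}\big\}\Big)\ge1-\frac4t .$$
*If $rb\le t$, then $W=0$ almost surely under $\Pr_\theta$.*

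*Proof.* If the support has at most $t/r$ elements, take $\theta=1$ on it, which gives $W=0$.

Otherwise, choose $\alpha>0$ by continuity so that $\theta_k=\min\{1,\alpha y_k^2\}$ satisfies $r\|\theta\|^2=t$. Under $\Pr_\theta$ the mean of $W$ is $1-D$, where $D=\sum_k\theta_ky_k^2$.

The difference $\alpha y_k^2-\theta_k$ is nonnegative, and it vanishes unless $\theta_k=1$. Let $E$ be the sum of these differences. Then $\alpha D=\|\theta\|^2+E$ and $\alpha=\sum_k\theta_k+E$. Since $\|\theta\|^2\le\sum_k\theta_k\le\sqrt b\,\|\theta\|$,
$$D\ge\frac{\|\theta\|^2}{\sum_k\theta_k}\ge\sqrt{\frac t{rb}},\qquad\alpha D\ge\frac tr .$$
Only rows with $\theta_k<1$ contribute to the variance, so
$$\operatorname{Var}_\theta W\le\frac1r\sum_{k:\,\theta_k<1}y_k^4\le\frac D{r\alpha}\le\frac{D^2}t .$$
Chebyshev's inequality gives $\Pr_\theta(W>1-D/2)\le4/t$. $\square$

## C Proofs for the Subsampled Covariance

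### C.1 Proof of Theorem 1

Let $\mathcal F$ be the space of random vectors $f=\sum_{|T|\le q}f_T\,\zeta_T$, where each $f_T$ is an $\mathbb R^p$-valued function of $(d,\pi)$ of degree at most $2q$. We first bound $\mathbb E[f^\top\mathbf Qf]$ for $f\in\mathcal F$ with $\|f\|_{\mathbb E}=1$.

For each $k$ write $f=f_k^0+\zeta_kf_k^1$, where $f_k^0,f_k^1$ do not depend on $\xi_k$. When $\xi_k=1$ we have $\zeta_k=\omega:=\sqrt{(1-r)/r}$. Hence
$$\mathbb E[f^\top\mathbf Qf]=\sum_k\mathbb E\big(u_k^\top f_k^0+\omega\,u_k^\top f_k^1\big)^2 .$$
By orthonormality of the $\zeta_T$ and Lemma 2 with $m=2q+1$,
$$s^2:=\sum_k\mathbb E(u_k^\top f_k^1)^2=\sum_T\|\mathbf U_Tf_T\|_{\mathbb E}^2\le\rho^2,$$
where we used $5\sqrt{q(2q+1)}\le9q$. Since $\mathbf U^\top\mathbf U=\mathbf I$, we also have
$$\sum_k\mathbb E(u_k^\top f_k^0)^2=\sum_T\|\mathbf U_{T^c}f_T\|_{\mathbb E}^2=1-s^2 .$$
The triangle inequality gives
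$$\sqrt{1-s^2}-\omega s\le\big(\mathbb E[f^\top\mathbf Qf]\big)^{1/2}\le\sqrt{1-s^2}+\omega s .$$
For $s^2\le r\le1/2$, the left side is nonnegative and decreasing in $s$, and the right side is increasing. So $\mathbb E[f^\top\mathbf Qf]$ lies between the two numbers $(\sqrt{1-\rho^2}\pm\omega\rho)^2=\nu\pm h$, where
$$\nu=1+\frac{1-2r}r\rho^2,\qquad h=2\omega\rho\sqrt{1-\rho^2}.$$

Multiplication by $\mathbf Q-\nu\mathbf I$, followed by orthogonal projection onto $\mathcal F$, is therefore a self-adjoint operator on $\mathcal F$ of norm at most $h$.

Let $e_j$ be a coordinate vector of $\mathbb R^p$. The vector $(\mathbf Q-\nu\mathbf I)^le_j$ has degree at most $l$ in $\xi$ and at most $2l$ in $(d,\pi)$. It lies in $\mathcal F$ for every $l\le q$, so the projection has no effect during the first $q$ multiplications. It follows that
$$\mathbb E\|\mathbf Q-\nu\mathbf I\|^{2q}\le\sum_{j=1}^p\|(\mathbf Q-\nu\mathbf I)^qe_j\|_{\mathbb E}^2\le p\,h^{2q}.$$
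Markov's inequality gives (1).

For (2), take $\beta=2^{-L/2}$ and $q=\lceil\ln(p/\delta)\rceil$. The right side of (2) is $5\rho/\sqrt r$, so the proviso says $\rho^2\le r$. Then (1) gives $\|\mathbf Q-\mathbf I\|\le\rho^2/r+2\sqrt e\,\rho/\sqrt r\le5\rho/\sqrt r$. $\square$

### C.2 Proof of Theorem 2

Call row $j$ heavy if $\ell_j>B^{-2}$. There are at most $pB^2$ heavy rows. A given block receives $a$ or more of them with probability at most $(B\cdot pB^2/n)^a\le(p/n)^{a/2}$.

Take $a=\lceil2\ln(2n/\delta)/\ln(n/p)\rceil$. With failure probability at most $\delta/2$, every block has fewer than $a$ heavy rows. A signed sum of the heavy rows of a block then has norm at most $\sqrt a$, and a signed sum of its other rows has norm at most $1$. So $\|u_k\|^2\le4a/B$ for all $k$.

The matrix Bernstein inequality [17] states that independent, centered, symmetric $p\times p$ matrices $S_k$ with $\|S_k\|\le M$ and $\|\sum_k\mathbb ES_k^2\|\le V$ satisfy
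$$\Pr\Big(\Big\|\sum_kS_k\Big\|\ge s\Big)\le2p\exp\Big(-\frac{s^2/2}{V+Ms/3}\Big).$$
Apply it conditionally on $\Pi$ to $S_k=(\xi_k/r-1)u_ku_k^\top$, with $M=V=4a/(rB)$ and failure probability $\delta/2$. Since $M\ln(4p/\delta)\le Cx$, the theorem follows. $\square$

### C.3 Proof of Theorem 3

We may assume that $p$ exceeds a large constant, since otherwise the claim is empty. For a set $J$ of $p$ indices, let $\mathbf X_J$ be the design with columns $\sqrt n\,e_j$, $j\in J$. We prove the probability bound for each fixed product $\Pi$ of $L$ levels, with $J$ uniformly random. Averaging over $\Pi$ and then choosing the worst $J$ gives the theorem.

*Cutting the network.* Put
$$t=\frac{\ln p}8,\qquad a_0=1+\frac{\ln p}{4\ln(n/p)}\ge\frac{\ln n}{4\ln(n/p)}.$$
Let $a$ be the largest power of two not exceeding $\min\{a_0,2^L\}$, and let $b=2^L/a$. Either $b=1$ or $a\ge a_0/2$. In both cases
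$$\frac t{rb}\ge\min\Big\{1,\frac\Lambda{64\,r2^L}\Big\}.\tag{6}$$

Write $\Pi=\Pi_2\Pi_1$, where $\Pi_1$ consists of the first $\log_2a$ levels. For $i=1,\dots,n$, let $A_i$ be the support of $\Pi_1^\top e_i$, and let $y_i=\Pi_2e_i$. Then $|A_i|\le a$, and each index lies in at most $a$ of the sets $A_i$. Likewise $y_i$ has at most $b$ nonzero entries, and each index lies in the support of at most $b$ of the $y_i$. Let $\theta^i$ be given by Lemma 4 for $y_i$, $b$ and $t$.

*Planting a bad wire.* Let $\mathbb P$ be the true law of $(J,\xi)$. Under $\mathbb P_i$, draw $J$ conditionally on $A_i\subseteq J$, and independently draw $\xi$ from $\Pr_{\theta^i}$.

If $A_i\subseteq J$, then $\Pi_1^\top e_i$ lies in the column space of $\mathbf X_J$. So the unit vector $y_i$ lies in the column space of $\mathbf U$, and
$$\lambda_{\min}(\mathbf Q)\le\frac1r\sum_k\xi_k(y_i)_k^2 .$$
By Lemma 4 and (6), the event (3) has probability at least $1-4/t$ under each $\mathbb P_i$. If $r2^L\le\Lambda/64$, then $rb\le t$, and $\mathbf Q$ is singular almost surely under each $\mathbb P_i$. Both statements pass to the mixture $\bar{\mathbb P}=\frac1n\sum_i\mathbb P_i$.

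*Comparing the mixture with the true law.* By (5),
$$\mathbb E\Big(\frac{d\bar{\mathbb P}}{d\mathbb P}\Big)^2\le\frac1{n^2}\sum_{i,j}\kappa_{ij}\,e^{2t\,x_{ij}},$$
where
$$\kappa_{ij}=\frac{\mathbb P(A_i\cup A_j\subseteq J)}{\mathbb P(A_i\subseteq J)\,\mathbb P(A_j\subseteq J)},\qquad x_{ij}=\frac{r\langle\theta^i,\theta^j\rangle}t\in[0,1].$$

We use $\mathbb P(A\subseteq J)=\prod_{l=0}^{|A|-1}\frac{p-l}{n-l}$. The factors decrease in $l$, so $\kappa_{ij}\le1$ when $A_i$ and $A_j$ are disjoint. At most a fraction $a^2/n$ of the pairs intersect. Since $a\le1+\frac14\log_2p$, we have $a^2\le p$, and such pairs satisfy
$$\kappa_{ij}\le\frac1{\mathbb P(A_i\subseteq J)}\le2\Big(\frac np\Big)^a\le\frac{2n}p\,p^{1/4}.$$
As $e^{2t}=p^{1/4}$, the intersecting pairs contribute at most $2a^2p^{-1/2}$.

For the other pairs, convexity gives $e^{2tx_{ij}}\le1+p^{1/4}x_{ij}$. Each index lies in the support of at most $b$ of the $\theta^i$, so
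$$\frac1{n^2}\sum_{i,j}x_{ij}=\frac r{tn^2}\Big\|\sum_i\theta^i\Big\|^2\le\frac{rb}{tn^2}\sum_i\|\theta^i\|^2\le\frac bn\le p^{-1/2}.$$

The second moment is therefore at most $1+p^{-1/4}+2a^2p^{-1/2}\le1+Cp^{-1/4}$. By Cauchy-Schwarz, $\bar{\mathbb P}$ and $\mathbb P$ differ by at most $Cp^{-1/8}$ in total variation. The required event has true probability at least $1-4/t-Cp^{-1/8}\ge1-C/\ln p$. $\square$

### C.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose $L<L_0-8$. Since $1/(r\eta^2)\le n/p$ and $\Lambda\le C\ln^2p$, we have $2^L\le n/\sqrt p$ for large $p$. Also $\Lambda/(64r2^L)>4\eta^2$. By Theorem 3, some design has $\|\mathbf Q-\mathbf I\|>\eta$ with probability above $0.1$. This proves the lower bound.

By (2), the TRHT succeeds at a depth $L_1=\log_2(\ln^2p/(r\eta^2))+O(1)$, which is at most $\log_2n$ for large $p$. Since $\ln^2p\le\Lambda\ln(n/p)$,
$$L^*\le L_0+\log_2\ln(n/p)+C.$$
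Now let $L_2=\lceil L_0+C\rceil$. If $n\ge2^{6L_2}p$, Theorem 2 gives $L^*\le L_2$. Otherwise $\ln(n/p)\le CL_0$, and the last display gives $L^*\le L_0+\log_2L_0+C$. $\square$

*Corollary 2.* Eventually $\Lambda\ge\ln^2p/\ln(2/\gamma)$, so (a) follows from the last part of Theorem 3. For (b), use (1) with $q=\lceil(2^{L/2}\ln p)^{1/2}\rceil$ and $\delta=1/p$. Then $q2^{-L/2}\to0$ and $q/\ln p\to\infty$. Hence $\rho^2\to\gamma<r$ and $(p/\delta)^{1/(2q)}\to1$, and $\nu\pm h$ converge to the stated endpoints. $\square$

## D Proofs for Two Stage Estimation

**Lemma 5.** *If $\mathbf Q$ and $\widehat\Sigma$ are invertible, the output of Algorithm 1 has*
$$\mathcal R(\widehat w)=1+\frac1p\operatorname{tr}\Big[(\mathbf I-\widehat\Sigma^{-1})^2\big((r\mathbf Q)^{-1}-\mathbf I\big)\Big].$$

*Proof.* Since $\mathbf X^\top\mathbf X=n\mathbf I$,
$$\widehat w-w_0=(\widehat w_{OLS}-w_0)+(\mathbf I-\widehat\Sigma^{-1})(\widehat w_{FS}-\widehat w_{OLS}).$$
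Given $\Pi$ and $\xi$, both estimators are unbiased. The covariance of $\widehat w_{FS}$ is $\sigma^2(nr\mathbf Q)^{-1}$. The covariance of $\widehat w_{OLS}$ and the cross-covariance both equal $\sigma^2\mathbf I/n$. So $\widehat w_{FS}-\widehat w_{OLS}$ is uncorrelated with $\widehat w_{OLS}$ and has covariance $\frac{\sigma^2}n((r\mathbf Q)^{-1}-\mathbf I)$. $\square$

For *Uluru*, in terms of the eigenvalues $\lambda_i\in(0,1/r]$ of $\mathbf Q$, this reads
$$\mathcal R=1+\frac1p\sum_i\varphi(\lambda_i),\qquad\varphi(\lambda)=\Big(1-\frac1{(1-r)\lambda}\Big)^2\Big(\frac1{r\lambda}-1\Big)\ge0.\tag{7}$$

### D.1 Proof of Theorem 4

By (2), $\mathbf Q\succeq\mathbf I/2$ with failure probability at most $\delta/2$. For $1/2\le\lambda\le1/r$,
$$\varphi(\lambda)\le\frac2r\big(2|\lambda-1|+4r\big)^2\le\frac{16}r(\lambda-1)^2+64r .$$
So on this event $\mathcal R\le1+64r+16\|\mathbf Q-\mathbf I\|_F^2/(rp)$. By Lemma 3,
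$$\mathbb E\|\mathbf Q-\mathbf I\|_F^2=\frac{1-r}r\sum_k\mathbb E\|u_k\|^4\le\frac pr\Big(2^{-L}+\frac{3p}n\Big).$$
Markov's inequality with failure probability $\delta/2$ completes the proof. $\square$

### D.2 Proofs of Theorem 5 and Corollary 3

*Theorem 5.* As in Section C.3, fix $\Pi$ and use the design $\mathbf X_J$ with $J$ uniformly random. For $j=1,\dots,n$ let
$$W_j=\frac1r\sum_k\xi_k\Pi_{kj}^2,\qquad F_j=\mathbf 1\{W_j\le1-\tau\},\qquad\tau=\tfrac12\min\{1,(r2^L)^{-1/2}\}.$$
The diagonal entries of $\mathbf Q$ are the $W_j$ with $j\in J$.

Apply Lemma 4 to column $j$ of $\Pi$, with $b=2^L$ and $t=8$. It gives $\mathbb E[Z_\theta F_j]\ge1/2$, and (5) gives $\mathbb EZ_\theta^2\le e^{16}$. By Cauchy-Schwarz, $\mathbb EF_j\ge c_0:=e^{-16}/4$.

Expand each $F_j$ in the basis $\zeta_T$. A set $T$ can appear only if it lies in the support of column $j$, so each nonempty $T$ appears for at most $2^L$ values of $j$. Cauchy-Schwarz on each coefficient gives
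$$\operatorname{Var}\Big(\sum_{j=1}^nF_j\Big)\le2^L\sum_j\operatorname{Var}F_j\le2^Ln .$$
Given $\xi$, the average $\bar F=\frac1p\sum_{j\in J}F_j$ has mean $\frac1n\sum_jF_j$ and variance at most $1/p$. So $\operatorname{Var}\bar F\le2^L/n+1/p\le2/\sqrt p$. By Chebyshev's inequality, $\bar F\ge c_0/2$ with probability at least $1-C/\sqrt p$.

Suppose this holds and $\mathbf Q$ is invertible, as otherwise $\mathcal R=\infty$. From (7), $\varphi(\lambda)\ge(1-\lambda)_+^2/(2r)$. The function $(1-\lambda)_+^2$ is convex, and the diagonal of $\mathbf Q$ is a doubly stochastic average of its eigenvalues. Therefore
$$\mathcal R-1\ge\frac1{2rp}\sum_{j\in J}(1-W_j)_+^2\ge\frac{c_0\tau^2}{4r}=\frac{c_0}{16}\min\Big\{\frac1r,\frac1{r^22^L}\Big\}.\qquad\square$$

*Corollary 3.* Suppose $r^22^L$ is bounded away from zero. This remains true with $L$ replaced by $\min\{L,\log_2n\}$, because $r^2n\ge p$. Use the TRHT of that depth, taking any further levels to be the identity. Then $r2^L/\ln^2p\to\infty$ and $nr/p\ge1/r\to\infty$. So Theorem 4 applies for each fixed $\delta$ and gives a bounded risk.

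Otherwise $r^22^L\to0$ along a subsequence. There, eventually, $2^L\le r^{-2}\le n/p$, so Theorem 5 applies and its lower bound diverges. $\square$

### D.3 Proof of Theorem 6

Let $\mathcal E$ be the event that $rB/2\le s_b\le2rB$ for every block. By the Chernoff bound it fails with probability at most $2ne^{-rB/8}\le\delta/3$. By (2), $\mathbf Q\succeq\mathbf I/2$ with failure probability at most $\delta/3$. When both hold, $\widehat\Sigma\succeq\mathbf Q/2\succeq\mathbf I/4$, and Lemma 5 gives
$$\mathcal R\le1+\frac{32}{rp}\|\widehat\Sigma-\mathbf I\|_F^2 .$$

Condition on $\Pi$ and on counts $(s_b)$ satisfying $\mathcal E$. The kept rows of different blocks are then independent uniform subsets of the given sizes. The term of block $b$ in $\widehat\Sigma$ has mean $\sum_{k\in b}u_ku_k^\top=BG_b$, and these means sum to $\mathbf I$.

Sampling without replacement has no larger variance than sampling with replacement. So the conditional expectation of $\|\widehat\Sigma-\mathbf I\|_F^2$ is at most
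$$\sum_b\frac B{s_b}\sum_{k\in b}\|u_ku_k^\top-G_b\|_F^2\le\frac2r\sum_b\sum_{k\in b}\|u_ku_k^\top-G_b\|_F^2 .$$
By Lemma 3, $\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat\Sigma-\mathbf I\|_F^2\big]\le4p^2/(nr)$. Markov's inequality with failure probability $\delta/3$ gives $\mathcal R\le1+384\,p/(\delta nr^2)$. $\square$
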